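# Beyond Injectivity: How Many Queries Can Attention Tell Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention and injective linear (InLine) attention both assign distinct weights to distinct queries, under rank conditions on the keys and, for InLine, an injective feature map. In practice, however, two queries are confused as soon as their weights are close. We study the *resolution* of an attention function: the largest number of queries whose weights are pairwise more than $\varepsilon$ apart in total variation. For $N\ge 8d$ keys in dimension $d$, unrestricted query norms and $\varepsilon\le 1/(8d)$, we determine the largest resolution of Softmax attention up to a factor $2^{O(d)}$. It is $(N/d)^{d/2}\varepsilon^{-d}$ in even dimension and $(N/d)^{(d-1)/2}(\ln N)\,\varepsilon^{-d}$ in odd dimension. For each fixed set of affinely spanning keys, the resolution as $\varepsilon\to0$ is governed by the expected size of a random triangulation of the keys. For every fixed $d\ge2$ and $\varepsilon<1$, suitable keys still resolve $\Omega(N^{\lfloor (d+1)/3\rfloor})$ queries. In contrast, linear and InLine attention with a fixed number of features and weights of bounded $\ell_1$ norm have resolution bounded independently of $N$.

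## 1 Introduction

Han et al. [1] compare Softmax attention [2] and linear attention [3] by viewing each as a function from a query to its weights on a fixed set of keys. They prove that the Softmax function is injective under a rank condition, and that linear attention with $d$ continuous features is not. They then restore injectivity by replacing division with subtraction, which gives InLine attention.

Their experiment measures something finer. It counts two queries as confused when their weights are within Euclidean distance $10^{-3}$. Injectivity says nothing about this test, because an injective function can send many queries into a small ball. We therefore ask: **how many queries can an attention function keep apart at a given tolerance?**

The answer separates the two injective mechanisms. The weights of both form a $d$-dimensional surface when InLine uses its default identity kernel. The InLine surface is flat. The Softmax surface can bend through a number of regions of the probability simplex that grows polynomially with $N$, and we determine how large it can be.

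Our contributions are as follows. **(1) Fixed keys.** For affinely spanning keys, we bound the resolution of Softmax attention by the expected number of simplices in a random triangulation of the keys. The bound is tight up to $2^{O(d)}$ as $\varepsilon\to0$. **(2) A sharp law.** We determine the largest resolution up to $2^{O(d)}$ for $N\ge8d$ and $\varepsilon\le1/(8d)$. The law has a factor $\ln N$ exactly in odd dimensions. **(3) Large tolerances.** For suitable keys and each fixed $d\ge2$, polynomial growth in $N$ persists even when the attention distributions must be almost disjoint.

## 2 Related Works

**Counting Attention Patterns.** The Softmax weights form a function class of pseudo-dimension at most $d+1$. Haussler's packing theorem [4] therefore bounds the resolution by $O_d((N/\varepsilon)^{d+1})$. This is the best norm-free bound that we know from earlier work, and our exponent of $N$ is less than half of it. Sui et al. [5] construct covers of size $C_d(1+\beta/\varepsilon^2)^{d/2}$, where $\beta$ is the product of the query and key radii. These do not control unrestricted queries. Meyer et al. [6] use packing numbers to count the outputs of whole Transformers.

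**Attention and Convex Geometry.** Sanford et al. [7] use neighborly polytopes to realize sparse averaging by attention. Huang and Chen [8] use the upper bound theorem [9] and random sampling to compute attention in time governed by $\lfloor d/2\rfloor$. The same exponent appears in shallow packing bounds for halfspaces [10], which concern sets rather than weighted distributions. The volume of the Softmax surface in the Fisher metric, a different quantity from ours, arises in the study of random sparse polynomials. There, [11, 12] give bounds of order $N^d$ and $N^{d+1}$, and [12] uses regular subdivisions.

**Techniques.** We couple distributions by shared Gumbel noise, as in [13]. Our packing argument follows the plan of [4], with the leave-one-out step of [14]. We count vertices using Seidel's argument [15], Clarkson–Shor sampling [16], and the ordering of random weights used by Har-Peled and Raichel [17]. Our construction for large tolerances combines graphs of polynomials, as in [18], with the small dimension of the square of a Reed–Solomon code [19].

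## 3 Preliminaries

**Attention Formulation.** Let $K\in\mathbb R^{N\times d}$ have rows $K_1,\dots,K_N$, and let $\phi:\mathbb R^d\to\mathbb R^F$ be a feature map. The attention functions of [1] are

$$
\mathrm S_K(q)_j=\frac{e^{q^\top K_j}}{\sum_i e^{q^\top K_i}},\qquad
\mathrm L_K(q)_j=\frac{\phi(q)^\top\phi(K_j)}{\sum_i\phi(q)^\top\phi(K_i)},
$$

$$
\mathrm{InL}_K(q)_j=\phi(q)^\top\phi(K_j)-\frac1N\sum_i\phi(q)^\top\phi(K_i)+\frac1N .
$$

The keys are *spanning* if $\operatorname{rank}[K,\mathbf 1]=d+1$. In that case $\mathrm S_K$ is injective [1, Proposition 1].

**Resolution.** For weight vectors $a,b$ that sum to one, put $\mathrm{TV}(a,b)=\frac12\|a-b\|_1$. This is the largest difference between their outputs over all scalar values in $[0,1]$. A family is *$\varepsilon$-separated* if all its pairwise distances exceed $\varepsilon$.

Let $R(K,\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $\mathrm S_K(\mathbb R^d)$. Let $R(N,d,\varepsilon)$ be its supremum over $K\in\mathbb R^{N\times d}$. Throughout, $0<\varepsilon<1$.

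**Random Triangulation.** Let $G_1,\dots,G_N$ be independent Gumbel variables, with $\Pr[G_j\le z]=\exp(-e^{-z})$. For spanning keys, let $T(K)$ be the expected number of points $x\in\mathbb R^d$ at which $d+1$ of the numbers $x^\top K_j+G_j$ tie for the maximum. Equivalently, lift each key $K_j$ to height $G_j$ and project the upper convex hull back to $\mathbb R^d$. Then $T(K)$ is the expected number of $d$-simplices in the resulting triangulation.

## 4 Analysing the Resolution of Attention

Complete proofs of all propositions are in Appendix A.

### 4.1 Resolution of Softmax Attention

**Fixed keys.** We first reduce the metric question to a combinatorial one.

**Proposition 1** (Resolution is governed by a random triangulation) *For all spanning keys $K$ and all $\varepsilon\in(0,1)$,*

$$
R(K,\varepsilon)\le 2(d+1)\Big(\frac{28}{\varepsilon}\Big)^dT(K).
$$

*Conversely, $\liminf_{\varepsilon\to0}\varepsilon^dR(K,\varepsilon)\ge(2\pi)^{-d}\,T(K)$.*

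Each noise vector divides query space into convex cells according to the winning key. About $d/\varepsilon$ independent noise vectors suffice to place half of any separated family in distinct cells, on average. An overlay of so many partitions could have far more vertices than a single partition. For Gumbel noise, an exact integral formula shows that it has only $(O(1)/\varepsilon)^d$ times as many in expectation.

**The largest resolution.** Define

$$
\Psi_d(N)=\begin{cases}(N/d)^{d/2},& d\text{ even},\\ (N/d)^{(d-1)/2}\ln N,& d\text{ odd}.\end{cases}
$$

**Proposition 2** (Sharp resolution law) *There is an absolute constant $C$ such that, for all $d\ge1$ and $N\ge8d$,*

$$
\Big(\frac1{64\,\varepsilon}\Big)^d\Psi_d(N)\ \le\ R(N,d,\varepsilon)\ \le\ \Big(\frac C\varepsilon\Big)^d\Psi_d(N).
$$

*The upper bound holds for all $\varepsilon\in(0,1)$. The lower bound holds for $\varepsilon\le1/(8d)$, and for even $d$ it holds whenever $\varepsilon<1/(d+1)$.*

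The extremal keys explain the role of parity. Each pair of coordinates holds a polygon of about $N/d$ keys, and a query chooses one edge of each polygon. A single remaining coordinate cannot hold a polygon. It can still spread attention over the top $1,2,4,\dots$ keys on a line, which yields the logarithm.

**Large tolerances.** Two of the polygon patterns may differ in only a small fraction of their mass. The next result shows that polynomial growth does not depend on such small differences.

**Proposition 3** (Almost disjoint attention patterns) *For $d\ge2$ and $\varepsilon\in(0,1)$, let*

$$
m=\max\Big\{\Big\lfloor\frac{d+1}3\Big\rfloor,\ \Big\lfloor\frac{1-\varepsilon}{2-\varepsilon}\,d\Big\rfloor\Big\}.
$$

*There is $c_{d,\varepsilon}>0$ such that $R(N,d,\varepsilon)\ge c_{d,\varepsilon}N^m$ for all $N$.*

For $d=2,3,5$, Propositions 2 and 3 show that the exponent of $N$ is $\lfloor d/2\rfloor$ at every tolerance. For example, five-dimensional keys support $\Omega(N^2)$ attention distributions, any two of which overlap in less than one percent of their mass.

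### 4.2 Resolution of Linear and InLine Attention

The linear mechanisms obey the standard volume bound. Their weights may be negative, so the bound involves their total absolute mass.

**Proposition 4** (Linear resolution does not grow with $N$) *Fix any keys, any $\phi:\mathbb R^d\to\mathbb R^F$ and $B\ge1$. An $\varepsilon$-separated family of weight vectors of $\mathrm L_K$, or of $\mathrm{InL}_K$, each of $\ell_1$ norm at most $B$, has at most $(1+2B/\varepsilon)^F$ members.*

Nonnegative weights correspond to $B=1$. The local residual of [1] does not help here. At a fixed position and context, it adds the same vector to the weights of every query.

## 5 Consequences and Comparisons

**The cost of matching Softmax attention.** Let $d$ be even, $N\ge8d$ and $\varepsilon<1/(d+1)$. By Propositions 2 and 4, a linear or InLine head can reach the resolution $R(N,d,\varepsilon)$ only if

$$
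F\ln\frac{3B}\varepsilon\ \ge\ \frac d2\ln\frac Nd+d\ln\frac1{64\varepsilon}.
$$

For fixed $d,\varepsilon,B$, this requires $F=\Omega(\log N)$ features. With $F=d$, as in [1], it requires $B\ge\frac1{192}\sqrt{N/d}$. Such a head must therefore use large positive and negative weights that nearly cancel.

**The Euclidean confusion test.** Let $d$ be even, $N\ge8d$ and $\varepsilon<\sqrt2\,(d+1)^{-3/2}$. The largest number of Softmax weight vectors at pairwise Euclidean distance above $\varepsilon$ is $\Theta_d(N^{d/2}\varepsilon^{-d})$.

The upper bound follows from $\|a-b\|_2\le2\,\mathrm{TV}(a,b)$. For the lower bound, the limiting distributions in Appendix A.2 have $d+1$ atoms each. They therefore satisfy $\|a-b\|_2\ge\sqrt{2/(d+1)}\,\mathrm{TV}(a,b)$. This range includes the tolerance $10^{-3}$ of [1] for $d=32$ and $d=64$.

**Normalized keys.** Growth with $N$ is not confined to extremal configurations. Suppose the keys are spanning, distinct and of equal norm. For any noise, key $j$ wins at $x=\lambda K_j$ when $\lambda$ is large. Its cell then has a vertex, and each vertex belongs to $d+1$ cells (Appendix A.1). Hence $T(K)\ge N/(d+1)$, and Proposition 1 gives

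$$
\liminf_{\varepsilon\to0}\varepsilon^dR(K,\varepsilon)\ge\frac{N}{(d+1)(2\pi)^d}.
$$

**Bits per query.** A maximal $\varepsilon$-separated family is an $\varepsilon$-cover, and every $\varepsilon$-cover has at least $R(K,2\varepsilon)$ members. Let $N\ge8d$ and $\varepsilon\le1/(16d)$. For worst-case known keys, storing an arbitrary query so as to recover its weights within $\varepsilon$ therefore takes

$$
\log_2\Psi_d(N)+d\log_2(1/\varepsilon)\pm O(d)
$$

bits, with no dependence on norms or temperature.

## 6 Conclusion

Resolution is a quantitative form of injectivity, and it distinguishes Softmax attention from InLine attention. We determined its largest value for Softmax attention at small tolerances, up to a factor exponential in the dimension, and related it to random triangulations of the keys. At large tolerances the exponent of $N$ lies between $\lfloor(d+1)/3\rfloor$ and $\lfloor d/2\rfloor$. We have not determined it for $d=4$ or $d\ge6$.

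# Appendix

## A Mathematical Proof

We use four classical facts, found in [9, 20].

- **Upper bound theorem.** A $(2r-1)$-dimensional polytope with at most $n$ vertices has at most $2\binom{n-r}{r-1}$ facets.
- **Zonotope volume.** The Minkowski sum of segments $[0,u_j]$ in $\mathbb R^d$ has volume $\sum_{|S|=d}|\det(u_j)_{j\in S}|$.
- **Santaló inequality.** An origin-symmetric convex body $Z\subset\mathbb R^d$ and its polar satisfy $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le\omega_d^2$, where $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$.
- **Rogers–Shephard inequality.** A convex body $\Sigma\subset\mathbb R^k$ satisfies $\operatorname{vol}(\Sigma-\Sigma)\le\binom{2k}k\operatorname{vol}\Sigma$.

### A.1 Proof of Proposition 1

Fix spanning keys, and write $p(x)=\mathrm S_K(x)$ and $\mu(x)=\sum_jp_j(x)K_j$. At a given $x$, the letters $\xi$ denote independent copies of $K_I-\mu(x)$ with $I\sim p(x)$. Put

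$$
\Delta(x)=\mathbb E\,|\det(\xi_1,\dots,\xi_d)|,\qquad J=\int_{\mathbb R^d}\Delta(x)\,dx .
$$

Let $G^1,G^2,\dots$ be independent copies of the noise vector. Let $M_t(x)$ be the set of indices that maximize $x^\top K_j+G^t_j$. For fixed $x$, this set is almost surely a single index $W_t(x)$. That index has law $p(x)$, by the Gumbel-max identity. The cell $C_t(j)=\{x:j\in M_t(x)\}$ is a closed convex polyhedron.

Given nonempty sets $S_1,\dots,S_m$, put $i_t=\min S_t$. The indices in each $S_t$ tie at $x$ exactly when

$$
x^\top(K_i-K_{i_t})=G^t_{i_t}-G^t_i\qquad(t\le m,\ i\in S_t\setminus\{i_t\}).\tag{1}
$$

The right-hand sides have a joint density. If the vectors $K_i-K_{i_t}$ are linearly dependent, (1) therefore has no solution almost surely. There are finitely many choices of sets. So, almost surely, these vectors are independent for $S_t=M_t(x)$ at every $x$ simultaneously.

In particular $\sum_{t\le m}(|M_t(x)|-1)\le d$. Call $x$ an *$m$-vertex* if equality holds. Thus $T(K)$ is the expected number of 1-vertices.

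**Lemma 1** (Vertices of an overlay) *We have $T(K)\le J\le(d+1)T(K)$. The expected number of $m$-vertices is at most $\binom{m+d-1}dJ$.*

*Proof.* Fix sizes $s_t\ge1$ with $\sum_t(s_t-1)=d$, and sets $S_t$ of these sizes. Let $D$ be the matrix of system (1). If $D$ is invertible, change variables from $(G^t_i)_{t\le m,\,i\in S_t}$ to $(x,g_1,\dots,g_m)$ by

$$
G^t_i=g_t-x^\top K_i .
$$

The Jacobian is $|\det D|$. The condition $M_t(x)=S_t$ says that $G^t_j<g_t-x^\top K_j$ for all $j\notin S_t$. Write $Y(x)=\sum_je^{x^\top K_j}$. Integrating over these other $G^t_j$ and over $g_t$ gives

$$
\int_{\mathbb R}\prod_{i\in S_t}e^{x^\top K_i-g_t}\,\exp\big(-e^{-g_t}Y(x)\big)\,dg_t=(s_t-1)!\prod_{i\in S_t}p_i(x).
$$

So the probability that some $x$ has $M_t(x)=S_t$ for all $t$ is

$$
|\det D|\int_{\mathbb R^d}\prod_t\Big[(s_t-1)!\prod_{i\in S_t}p_i(x)\Big]dx .
$$

This formula also holds for singular $D$, where the probability is zero.

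Now sum over the sets, replacing each set by its $s_t!$ orderings. Repeated indices within a block give a zero determinant. The expected number of vertices with these sizes is therefore

$$
\frac1{s_1\cdots s_m}\int_{\mathbb R^d}\mathbb E\,\big|\det(\xi_{t,a}-\xi_{t,1})_{t\le m,\ 2\le a\le s_t}\big|\,dx.\tag{2}
$$

For each block,

$$
\bigwedge_{a=2}^{s}(\xi_a-\xi_1)=\sum_{a=1}^s\pm\bigwedge_{b\ne a}\xi_b .
$$

The determinant in (2) thus expands into $s_1\cdots s_m$ determinants, each of $d$ independent copies of $\xi$. Hence (2) is at most $J$. There are $\binom{m+d-1}d$ choices of sizes, which proves the second claim. Taking $m=1$ gives $T(K)\le J$.

For $m=1$, formula (2) reads

$$
(d+1)T(K)=\int\mathbb E\,|\det(\xi_1-\xi_0,\dots,\xi_d-\xi_0)|\,dx .
$$

The determinant is affine in $\xi_0$, which has mean zero. By Jensen's inequality the integrand is at least $\Delta(x)$. ∎

Call $(W_1(q),\dots,W_m(q))$ the *signature* of a query $q$.

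**Lemma 2** (Separated queries have many signatures) *Let $m=\lfloor4d/\varepsilon\rfloor$. If $n$ fixed queries have $\varepsilon$-separated weights, the expected number of distinct signatures among them is at least $n/2$.*

*Proof.* Fix one query $q$. For $A\subseteq[m+1]$, let $z_A$ be the point of least Euclidean norm in $\bigcap_{t\in A}C_t(W_t(q))$. This polyhedron contains $q$, so $z_A$ exists and is unique.

By the optimality conditions and Carathéodory's theorem for cones, $z_{[m+1]}$ is already the least-norm point of at most $d$ of the defining halfspaces. So at most $d$ indices $t$ satisfy $z_{[m+1]\setminus\{t\}}\ne z_{[m+1]}$. By exchangeability,

$$
\Pr[z_{[m]}\ne z_{[m+1]}]\le\frac d{m+1}\le\frac\varepsilon4 .
$$

Write $z=z_{[m]}$, which is independent of $G^{m+1}$. If $z=z_{[m+1]}$, then $z\in C_{m+1}(W_{m+1}(q))$, and so $W_{m+1}(z)=W_{m+1}(q)$ almost surely. Conditionally on $z$, these two indices have laws $p(z)$ and $p(q)$. The coupling inequality gives

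$$
\mathbb E\,\mathrm{TV}(p(z),p(q))\le\Pr[W_{m+1}(z)\ne W_{m+1}(q)]\le\frac\varepsilon4 .
$$

Call $q$ good if $\mathrm{TV}(p(z),p(q))\le\varepsilon/2$. By Markov's inequality this has probability at least $1/2$.

Two queries with the same signature have the same $z$. If both are good, their weights are within $\varepsilon$ of each other. Hence the good queries of a separated family have distinct signatures. ∎

*Proof of the upper bound.* A signature $(j_1,\dots,j_m)$ defines a nonempty polyhedron $\bigcap_tC_t(j_t)$. Since the keys are spanning, this polyhedron contains no line, so it has a vertex $x$. The constraints active at $x$ have rank $d$, which makes $x$ an $m$-vertex.

Each $m$-vertex arises from at most $\prod_t|M_t(x)|\le2^d$ signatures. For $m=\lfloor4d/\varepsilon\rfloor$ we have $\binom{m+d-1}d\le(5e/\varepsilon)^d$. Lemmas 1 and 2 now give

$$
R(K,\varepsilon)\le2\cdot2^d\,(5e/\varepsilon)^dJ\le2(d+1)(28/\varepsilon)^d\,T(K).\qquad∎
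$$

*Proof of the lower bound.* Differentiation gives

$$
\tfrac12\|Dp(x)v\|_1=\tfrac12\,\mathbb E|v^\top\xi|=:\|v\|_x .
$$

This is a norm because the keys are spanning. Its unit ball is the polar of the zonotope

$$
Z_x=\sum_j\tfrac12\,p_j(x)\,[-(K_j-\mu(x)),\ K_j-\mu(x)],
$$

which has volume $\Delta(x)/d!$. The Santaló inequality gives

$$
\Delta(x)\operatorname{vol}\{v:\|v\|_x\le1\}\le d!\,\omega_d^2\le(2\pi)^d .
$$

The last step uses $d!\le2^d\,\Gamma(d/2+1)^2$, a consequence of the duplication formula.

Fix a compact cube $Q$. On $Q$, the map $p$ is a smooth injective immersion, and $\Delta$ is continuous and positive. Let $\varepsilon\to0$. Uniformly over $x,y\in Q$ with $\mathrm{TV}(p(x),p(y))\le\varepsilon$, compactness gives $|x-y|=o(1)$. Taylor's theorem and continuity then give

$$
\|y-x\|_x\le(1+o(1))\varepsilon,\qquad\Delta(y)=(1+o(1))\Delta(x).
$$

For each $x\in Q$, the integral of $\Delta$ over these $y$ is thus at most $(1+o(1))(2\pi\varepsilon)^d$. These sets cover $Q$ when $x$ ranges over a maximal separated family in $Q$. Therefore

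$$
\liminf_{\varepsilon\to0}\varepsilon^dR(K,\varepsilon)\ge(2\pi)^{-d}\int_Q\Delta .
$$

Let $Q$ increase to $\mathbb R^d$ and use $J\ge T(K)$. ∎

### A.2 Proof of Proposition 2

**Lemma 3** (Separable subsets) *Let $d=2r-1$. Among $n\ge r$ indexed points of $\mathbb R^d$, at most $2^{2d+r+1}\binom n{r-1}$ subsets of size $r$ can be strictly separated from the remaining points by an affine function.*

*Proof.* For $n\le d$ the claim is trivial. Otherwise, perturb the points into general position. A small enough perturbation preserves every strict separation.

For a separable set $S$, consider the affine functions that are nonpositive on $S$ and nonnegative on the other points. They form a nonzero pointed polyhedral cone. An extreme ray of this cone gives an oriented hyperplane through exactly $d$ points, with at most $r$ points on its negative side. The set $S$ consists of those negative points and a subset of the $d$ points. If $H$ counts such oriented hyperplanes, there are therefore at most $2^dH$ separable sets.

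Keep each point independently with probability $1/2$. For each of the $H$ hyperplanes, with probability at least $2^{-d-r}$ we keep its $d$ points and none of its negative points. By the upper bound theorem, this happens for at most $2\binom n{r-1}$ hyperplanes at once. That bound also covers a sample of exactly $d$ points, which gives at most two orientations. Hence $H\le2^{d+r+1}\binom n{r-1}$. ∎

**Lemma 4** (Size of the random triangulation) *Let the keys be spanning and put $r=\lceil d/2\rceil$. Then*

$$
T(K)\le\begin{cases}2\binom Nr,&d\text{ even},\\[2pt] r\,2^{2d+r+2}\binom N{r-1}(1+\ln N),&d\text{ odd}.\end{cases}
$$

*Proof.* The 1-vertices correspond to the vertices of

$$
\Pi=\{(x,g):g\ge x^\top K_j+G_j\text{ for all }j\}.
$$

Almost surely, each vertex has exactly $d+1$ tight constraints, with independent normals. It has $d+1$ edges, each of which relaxes one of these constraints.

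Choose a linear functional that is nonconstant on every edge. At each vertex, some $d+1-r$ edges all increase it or all decrease it. Let $S$ be the $r$ constraints that stay tight along these edges. The face of $\Pi$ on which $S$ is tight lies in the cone spanned by these edges at the vertex. So the vertex is the unique minimum or the unique maximum of the functional on that face.

It follows that $T(K)\le2\,\mathbb EU$, where $U$ counts the $r$-sets contained in $M_1(x)$ for some $x$. For even $d$, use $U\le\binom Nr$.

For odd $d$, order the keys by decreasing noise. This order is uniformly random. Suppose $S\subseteq M_1(x)$, with maximum value $g$. Let the first member of $S$ have position $n+1$ and noise $G_*$, and let $A$ be the first $n$ keys. Then

$$
x^\top K_j\ge g-G_*\quad(j\in S),\qquad x^\top K_i<g-G_*\quad(i\in A).
$$

Thus $S$ is strictly separable from $A$.

Now fix $n$ and the $r-1$ later positions, and let $S$ be the keys in these $r$ positions. Conditionally on $A\cup S$, the set $S$ is a uniform $r$-subset of $n+r$ points. By Lemma 3, it is separable from $A$ with probability at most

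$$
2^{2d+r+1}\binom{n+r}{r-1}\Big/\binom{n+r}r=\frac{r\,2^{2d+r+1}}{n+1}.
$$

There are at most $\binom N{r-1}$ choices of later positions. Summing over $0\le n<N$ proves the claim. ∎

*Proof of the upper bound.* A finite separated family stays separated under a small perturbation of the keys, so we may assume the keys are spanning. Combine Proposition 1 with Lemma 4. For even $d$, use $\binom N{d/2}\le(2eN/d)^{d/2}$. For odd $d$, use $\binom N{(d-1)/2}\le(3eN/d)^{(d-1)/2}$ and $1+\ln N\le2\ln N$. The remaining factors are at most $C^d$ for an absolute constant $C$. ∎

*Proof of the lower bound.* In this proof, put $r=\lfloor d/2\rfloor$ and $n=\lfloor N/(d+1)\rfloor$. Then $n\ge4$ and $n\ge N/(4d)$.

We construct keys depending on a parameter $\eta\downarrow0$, and finitely many queries whose weights converge to an $\varepsilon$-separated family. Separation is a strict inequality, so any sufficiently small $\eta$ then works.

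**Step 1: masses.** Let $\Sigma$ be the simplex of probability vectors $w=(w_0,\dots,w_{2r})$. The vectors with all $w_i\ge1/(4r+2)$ form a copy of $\Sigma$ scaled by $1/2$. If $r\ge1$, keep the half of this copy on which $w_0<w_1$.

A total variation ball of radius $\varepsilon$ is a translate of $\varepsilon(\Sigma-\Sigma)$. By the Rogers–Shephard inequality, its volume is at most $(4\varepsilon)^{2r}\operatorname{vol}\Sigma$. A maximal separated subset $\mathcal W$ of the kept region therefore satisfies

$$
|\mathcal W|\ge\tfrac12(8\varepsilon)^{-2r}.
$$

**Step 2: polygons.** Split $\mathbb R^{2r}$ into $r$ coordinate planes. In each plane, place a regular $2n$-gon centered at the origin and mark $n$ pairwise disjoint edges. Order the endpoints of each marked edge.

A *selection* is one marked edge in each plane, so there are $n^r$ selections. List the selected endpoints as $v_1,\dots,v_{2r}$, plane by plane.

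For fixed real numbers $a_i$ and any $\lambda$, there is a unique $x\in\mathbb R^{2r}$ with

$$
x^\top v_i=\lambda+a_i\qquad(1\le i\le2r).\tag{3}
$$

It has the form $x=\lambda u+O(1)$ as $\lambda\to\infty$. Here $u^\top v_i=1$, and $u^\top v<1$ for every other polygon vertex $v$.

**Step 3: even dimension.** Use all polygon vertices as keys. For the first endpoint $v$ of each marked edge in the first plane, add the key $(1-\eta)v$. This gives $n(d+1)$ keys. Put any remaining keys at the origin.

Given a selection and $w\in\mathcal W$, use the query $x$ from (3) with

$$
a_i=\ln w_i,\qquad\lambda=\eta^{-1}\ln(w_1/w_0).
$$

Since $w_0<w_1$, we have $\lambda\to\infty$. The key $(1-\eta)v_1$ has logit $\lambda+\ln w_0+o(1)$. Apart from this key and $v_1,\dots,v_{2r}$, every logit minus $\lambda$ tends to $-\infty$. The weights therefore converge to $w$ on these $d+1$ keys.

Limits from different selections are at distance at least $2/(4r+2)=1/(d+1)>\varepsilon$. Limits from the same selection are separated by the choice of $\mathcal W$. Hence

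$$
R(N,d,\varepsilon)\ge\tfrac12n^r(8\varepsilon)^{-d}\ge(64\varepsilon)^{-d}\,\Psi_d(N).
$$

**Step 4: odd dimension.** Use the keys $(v,-1)$ for all polygon vertices $v$, and the *axis keys* $(0,-\eta^{\,n+1-i})$ for $1\le i\le n$. Put any remaining keys at $(0,-1)$.

For real $s\in[1,n]$, write $s=j+\theta$ with $j=\lfloor s\rfloor$. Let $\nu_s$ put mass $1/s$ on each of the first $j$ axis keys, and mass $\theta/s$ on the next one if $\theta>0$. Set

$$
\lambda=\begin{cases}\eta^{\,j-n}\ln(1/\theta),&\theta>0,\\ \eta^{\,j-n-1/2},&\theta=0.\end{cases}
$$

In both cases $\lambda\to\infty$. Given a selection and $w\in\mathcal W$, use the query $(x,\lambda)$, where $x$ solves (3) with $a_i=\ln(sw_i/w_0)$.

The exponentiated logits of the axis keys tend to $s\nu_s$. Those of the selected keys equal $sw_i/w_0$, and all others tend to zero. The limiting distribution is thus $w_1,\dots,w_{2r}$ on the selected keys and $w_0\nu_s$ on the axis.

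As before, different selections give separated limits, and so do different $w$. It remains to vary $s$. For $s<s'$, comparing the first $\lfloor s\rfloor$ axis keys gives

$$
\mathrm{TV}(\nu_s,\nu_{s'})\ge\lfloor s\rfloor\Big(\frac1s-\frac1{s'}\Big)\ge\frac12\Big(1-\frac s{s'}\Big).
$$

Put $y=8d\varepsilon\le1$, and let $s$ range over the numbers $1,e^y,e^{2y},\dots$ that are at most $n$. There are at least $(\ln n)/y$ of them. Since $w_0\ge1/(2d)$, the corresponding limits are at distance at least

$$
\frac{1-e^{-y}}{4d}>\frac y{8d}=\varepsilon .
$$

Finally, $\ln N\le\ln n+\ln(4d)\le4d\ln n$, and $4d^2\le4^d$. Therefore

$$
R(N,d,\varepsilon)\ge\frac{n^r\ln n}{2d}(8\varepsilon)^{-d}\ge\frac{(16\varepsilon)^{-d}}{4d^2}\Psi_d(N)\ge(64\varepsilon)^{-d}\,\Psi_d(N).\qquad∎
$$

### A.3 Proof of Proposition 3

*Proof.* We first choose an integer $k\ge m$ such that

$$
\frac{m-1}k<1-\varepsilon,\qquad m+h\le d,\quad\text{where }h=\min\{k,2m-1\}.
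$$

If $m=\lfloor(d+1)/3\rfloor$, any sufficiently large $k$ works. Otherwise take $k=d-m$, since $m\le(1-\varepsilon)(d-m)$.

Let $L=\lfloor N/(mk^m)\rfloor$. We may assume $L\ge1$, because smaller $N$ can be absorbed into the constant. For integers $1\le a\le k$ and $0\le t<Lmk^{m-1}$, use the key

$$
K_{a,t}=(a,\dots,a^{h-1},\ t,ta,\dots,ta^{m-1},\ t^2)\in\mathbb R^{h+m},
$$

padded with zeros to dimension $d$. Make any remaining keys copies of $K_{1,-1}$, defined by the same formula.

Let $f$ be a polynomial of degree less than $m$ with coefficients in $\{0,\dots,L-1\}$. There are $L^m$ choices, and every $(a,f(a))$ with $1\le a\le k$ indexes a key. On $\{1,\dots,k\}$, the function $f^2$ agrees with a polynomial of degree less than $h$. So there are a query $q_f$ and a constant $b_f$ such that, for all keys,

$$
q_f^\top K_{a,t}=b_f-f(a)^2+2tf(a)-t^2=b_f-(f(a)-t)^2 .
$$

As $\lambda\to\infty$, $\mathrm S_K(\lambda q_f)$ tends to the uniform distribution on the $k$ keys indexed by $(a,f(a))$.

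Two distinct polynomials agree at no more than $m-1$ points. Their limits are therefore at distance at least $1-(m-1)/k>\varepsilon$. For large $\lambda$ we obtain

$$
R(N,d,\varepsilon)\ge L^m\ge\Big(\frac N{2mk^m}\Big)^m.\qquad∎
$$

### A.4 Proof of Proposition 4

*Proof.* The vectors $\mathrm L_K(q)$ lie in the column space of $\phi(K)$. The vector $\mathrm{InL}_K(q)$ is an affine function of $\phi(q)$. In both cases the weights lie in an affine space of dimension at most $F$.

Within that space, the total variation balls of radius $\varepsilon/2$ around the members of a separated family are disjoint. They all lie in the ball of radius $B+\varepsilon/2$ around any one member. Comparing volumes gives at most $(1+2B/\varepsilon)^F$ members. ∎

## B Limitations

The lower bounds in Propositions 2 and 3 use specially chosen keys and large logits. They describe what Softmax attention can do, and we report no measurements on trained models. The factors exponential in $d$ are too large to give useful numerical predictions at common head dimensions.

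Resolution also concerns attention weights, or equivalently outputs under worst-case values. With fixed bounded values in a fixed dimension, the volume argument of Proposition 4 limits the number of distinguishable Softmax outputs as well.
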